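\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\operatorname{OT}_\eps}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\mathrm{vol}}

\title{\textbf{Worst-Case Laws and the Exact Robustness Premium\\ in Generative Distributionally Robust Optimization}}
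\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative distributionally robust optimization (GDRO) guards a decision against generated laws within debiased Sinkhorn divergence $\rho$ of a nominal sampler. We ask what this adversary does to a given convex piecewise affine loss, such as the newsvendor cost, and how much it gains. It behaves like a quadrature rule. For every nominal law and every radius, each worst-case law in the Sinkhorn ball is singular, so expressive generator families are driven to collapse. For a positive nominal density on an interval, the worst-case law has $(\frac12+o(1))n_\rho$ atoms, where $n_\rho=\log(1/\rho)/\log\log(1/\rho)$, and their locations follow the arcsine law. For a positive continuous nominal density on a ball of any dimension, the worst-case excess loss is asymptotic to $\frac{\pi^2}{6}\K\,n_\rho^{-2}$. Here $\K$ is an explicit integral of the density over the kinks of the loss, and it does not depend on the entropic regularization. An adversary that must keep the nominal generator, and may only reweight its latent law by a factor of at most $\kappa$, retains asymptotically the fraction $1-\kappa^{-2}$ of this gain.
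\end{abstract}

\section{Introduction}\label{sec:intro}

A decision computed from the samples of a conditional generator inherits the errors of that generator. GDRO, introduced by \citet{zhang2026}, hedges against them. An adversary may replace the nominal output law $P$ by another generated law $Q$, provided that the debiased Sinkhorn divergence satisfies $S_\eps(Q,P)\le\rho$. The restriction to generated laws is meant to keep the stress test realistic, and the radius is meant to limit its severity. Zhang et al.\ prove by compactness that the damage to a Lipschitz loss tends to zero with $\rho$.

For the standard ambiguity sets, one also knows which feature of the loss is being charged for. A small Kullback--Leibler (KL) ball charges for its variance \citep{lam2016}, and a small Wasserstein ball charges for its gradient \citep{bartl2021,gao2024}. For the GDRO ball this leaves a basic question. \emph{Given a nominal law and a loss, what does the adversary do, how much does it gain, and how much of the gain survives if it must stay faithful to the nominal generator?} We answer it for convex piecewise affine losses, which include the newsvendor cost used to evaluate GDRO.

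A small Sinkhorn ball fixes the moments of $Q$ up to degree about
\[
 n_\rho:=\frac{\log(1/\rho)}{\log\log(1/\rho)}
\]
and leaves finer structure almost free. The adversary exploits this by combing the nominal mass into thin layers parallel to each kink of the loss, with the kink halfway between two layers. Its gain is the error of a midpoint rule.

\paragraph{The robustness premium.}
Let $P$ have a continuous density $p$ on the ball of radius $R$ in $\R^d$, positive in the interior. Let $f$ be convex and piecewise affine, with Hessian measure $D^2f$. Our main result is that, for fixed $\eps>0$, $1<\kappa\le\infty$ and $\rho\downarrow0$,
\begin{equation}\label{eq:main}
 \sup_{\substack{S_\eps(Q,P)\le\rho\\ Q\le\kappa P}}\E_Q[f]-\E_P[f]
 \;\sim\;
 \Bigl(1-\frac1{\kappa^2}\Bigr)\frac{\pi^2}{6\,n_\rho^2}
 \int p(y)\operatorname{tr}\bigl[(R^2I-yy^\top)\,D^2f(\mathrm dy)\bigr].
\end{equation}
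The case $\kappa=\infty$ is the full Sinkhorn ball. A finite $\kappa$ describes an adversary that keeps the nominal generator and only reweights its latent input.

\paragraph{Relation to prior work.}
Sinkhorn DRO with a fixed reference measure has worst-case laws with a density relative to that measure \citep{wang2025,cescon2026}. \citet{guo2026} recenters this model on finite spaces. The debiased divergence behaves in the opposite way (Table~\ref{tab:comparison}). Its convexity, first variation and kernel lower bound are due to \citet{feydy2019}, and its local Hilbertian geometry to \citet{lavenant2026a,lavenant2026b}. Our estimate \eqref{eq:compare} is an elementary variant of those results. Kernel geometry yields a $\sqrt\rho$ premium for losses in the associated Hilbert space \citep{staib2019}, but a loss with a kink lies outside that space. \citet{feng2026} bounds $W_2^2$ by a multiple of $S_\eps$ plus a term of order $\eps d$, which does not vanish with $\rho$. None of these works gives the rate or the constant in \eqref{eq:main}.

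We borrow several classical ideas. The scale $\log/\log\log$ is familiar from moment methods for Gaussian mixtures \citep{wu2020}. The duality between moment bounds and polynomial majorants, and the interlacing of quadrature nodes, go back to Chebyshev, Markov and Stieltjes \citep{karlin1966}. In one variable, sharp $L^1$ approximation of a kink was studied by \citet{nikolskii1947}, and its asymmetric and one-sided periodic versions by \citet{babenko1982} and \citet{carneiro2008}. We need a weighted multivariate version for arbitrary arrangements of kinks, which we prove. Its lower bound restricts polynomials to inscribed ellipses, as in \citet{sarantopoulos1991}. Deducing discreteness from an analytic optimality condition is due to \citet{smith1971}. \citet{dytso2020} and \citet{polyanskiy2020} made that argument quantitative by counting zeros, for capacity-achieving inputs and for mixture likelihoods.

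\begin{table}[t]
\centering
\caption{Small ambiguity sets around a nominal law with a density. The Wasserstein entry is the known expansion for smooth losses. The last row is for convex piecewise affine losses.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Constraint & Premium as $\rho\downarrow0$ & Worst-case law\\
\midrule
$\mathrm{KL}(Q\|P)\le\rho$ & $\sqrt{2\rho\operatorname{Var}_Pf}$ & exponential tilt of $P$\\
$W_2^2(Q,P)\le\rho$ & $\sqrt\rho\,\|\nabla f\|_{L^2(P)}$ & small displacement of $P$\\
Fixed-reference Sinkhorn & need not vanish & has a density\\
\textbf{$S_\eps(Q,P)\le\rho$ (this paper)} & $\frac{\pi^2}{6}\K_P(f)\,n_\rho^{-2}$ & singular; finite support if $d=1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:main} in every dimension and for every cap $\kappa$ (Theorem~\ref{thm:premium}).
\item We show that worst-case laws are singular at every radius. In one dimension we bound their number of atoms independently of the nominal law, and we find its exact growth and the limiting distribution of the atoms (Theorems~\ref{thm:collapse} and~\ref{thm:atoms}).
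\item We derive the asymptotic robust value of the multi-product newsvendor problem, and show that expressive generator families inherit the collapse (Section~\ref{sec:applications}).
\end{itemize}

\section{The Robustness Premium in GDRO}\label{sec:formulation}

\subsection{Population Formulation}

We work at one decision context and omit it from the notation. Outcomes lie in the ball $\Y=\{y\in\R^d:\|y\|\le R\}$, as in the bounded-output assumption of \citet{zhang2026}. For laws $P,Q$ on $\Y$, with $\Pi(Q,P)$ their set of couplings, let
\begin{align*}
 \OT(Q,P)&:=\min_{\pi\in\Pi(Q,P)}\int\|x-y\|^2\dd\pi+\eps\,\mathrm{KL}(\pi\,\|\,Q\otimes P),\\
 S_\eps(Q,P)&:=\OT(Q,P)-\tfrac12\OT(Q,Q)-\tfrac12\OT(P,P).
\end{align*}
For $\kappa\in(1,\infty]$, the ambiguity set and the \emph{robustness premium} are
\[
 \U_\kappa(\rho):=\{Q: S_\eps(Q,P)\le\rho,\ Q\le\kappa P\},
 \qquad
 \Delta_\kappa(\rho;f):=\sup_{Q\in\U_\kappa(\rho)}\int f\dd(Q-P).
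\]
The constraint $Q\le\kappa P$ is dropped when $\kappa=\infty$. A maximizer for $\kappa=\infty$ is called a \emph{worst-case law}. One exists for continuous $f$ by weak compactness.

\subsection{Generator Families}

Suppose that $P=G_\#\zeta$ for a generator $G$ with latent law $\zeta$. The laws $Q\le\kappa P$ are exactly the laws $G_\#\zeta'$ with $\zeta'\le\kappa\zeta$: given $Q$, take $\mathrm d\zeta'/\mathrm d\zeta=(\mathrm dQ/\mathrm dP)\circ G$. Thus a finite $\kappa$ is a very faithful instance of GDRO. Every adversarial scenario is an output of the frozen generator, and no event becomes more than $\kappa$ times as likely. At the other extreme, a weakly dense generator family has premium $\Delta_\infty$ (Corollary~\ref{cor:generator}).

\subsection{The Kink Functional}\label{sec:kinks}

Write a convex piecewise affine loss on $\Y$ as $f=\max_{1\le i\le k}\ell_i$, where each affine function $\ell_i$ is the strict maximum at some interior point of $\Y$. Let $\mathcal H$ be the set of distinct hyperplanes $\{\ell_i=\ell_j\}$, $i\ne j$. Each has the form
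\[
 H=\{y:\langle\nu_H,y\rangle=b_H\},\qquad \|\nu_H\|=1,\quad |b_H|<R.
\]
Let $\mathcal E$ be the union of their pairwise intersections. On an open ball that meets $H$ and no other member of $\mathcal H$,
\begin{equation}\label{eq:local}
 f(y)=\text{affine function}+a\,(\langle\nu_H,y\rangle-b_H)_+,\qquad a\ge0.
\end{equation}
This defines the gradient jump $a(y)$ for $y\in H\setminus\mathcal E$. If $P$ has a continuous density $p$, set
\begin{equation}\label{eq:K}
 \K_P(f):=\sum_{H\in\mathcal H}(R^2-b_H^2)\int_{H\cap\Y}a\,p\dd\vol,
\end{equation}
where $\vol$ is $(d-1)$-dimensional volume, or counting measure if $d=1$. This is the integral in \eqref{eq:main}.

\section{Theoretical Analysis}\label{sec:theory}

We first identify the moments that a Sinkhorn ball controls (Lemma~\ref{lem:window}). We then compute the premium (Theorem~\ref{thm:premium}) and describe the worst-case law (Theorems~\ref{thm:collapse} and~\ref{thm:atoms}). Complete proofs are in Appendix~\ref{app:proofs}.

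\subsection{Setup}

\paragraph{Standing assumptions.} Each statement says which of the following it uses.
\begin{itemize}[leftmargin=2.6em,itemsep=1pt]
\item[(A1)] The parameters $d\ge1$, $R>0$ and $\eps>0$ are fixed, and all laws are supported in $\Y$.
\item[(A2)] The loss is as in Section~\ref{sec:kinks}, with $k\ge2$ pieces.
\item[(A3)] $P$ has a density $p$ that is continuous on $\Y$ and positive in its interior.
\end{itemize}

\paragraph{Notation.}
Put $c_\kappa:=\frac{\pi^2}{6}(1-\kappa^{-2})$, with $c_\infty=\pi^2/6$. The degree of a polynomial is its total degree. Let $u_P$ be the symmetric dual potential of $\OT(P,P)$, and let $g(y):=\exp\{(u_P(y)-\|y\|^2)/\eps\}$. This is a smooth positive function.

\subsection{The Moment Window}

\begin{lemma}[Moment window]\label{lem:window}
Assume \textup{(A1)} and \textup{(A3)}, and fix $\eta\in(0,1)$. The following hold for all sufficiently small $\rho$.
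\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $Q\in\U_\infty(\rho)$ and every polynomial $q$ of degree at most $(1-\eta)n_\rho$,
\[
 \Bigl|\int q\dd(Q-P)\Bigr|\le\rho^{\eta/3}\int|q|\dd P.
\]
\item Let $\Xi\ge-gP$ be a finite signed measure on $\Y$ that annihilates all polynomials of degree at most $(1+\eta)n_\rho$. Then $\xi:=\int g^{-1}\dd\Xi$ satisfies $|\xi|\le\sqrt\rho$, and $(P+g^{-1}\Xi)/(1+\xi)\in\U_\infty(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Near $P$, the divergence is comparable to a weighted sum of squared moments of $g(Q-P)$. Moments of degree $j$ have weight $(2/\eps)^j/j!$, which crosses $\rho$ at $j\sim n_\rho$. See Appendix~\ref{app:window}.
\end{proof}

\subsection{The Exact Premium}

\begin{theorem}[Exact premium]\label{thm:premium}
Under \textup{(A1)--(A3)}, for every $\kappa\in(1,\infty]$,
\[
 \lim_{\rho\downarrow0}\;n_\rho^2\,\Delta_\kappa(\rho;f)=\Bigl(1-\frac1{\kappa^2}\Bigr)\frac{\pi^2}{6}\,\K_P(f).
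\]
\end{theorem}

\begin{proof}[Proof sketch]
For the upper bound, we approximate each kink by an extremal polynomial in its normal direction and glue these polynomials with a partition of unity of degree $o(n_\rho)$. The places where kinks meet contribute $o(n_\rho^{-2})$. For the lower bound, we sweep out the ball by ellipses that cross a kink and modulate $P$ along them at frequency $(1+o(1))n_\rho$. The two constants agree. See Appendices~\ref{app:approx}--\ref{app:lower}.
\end{proof}

\begin{remark}[Significance]
The premium decays more slowly than every power of $\rho$, whereas the ball $W_2^2\le\rho$ costs at most $\sqrt\rho$ times the Lipschitz constant. Faithfulness to the generator does not change this rate. An adversary that may at most double the latent density already collects three quarters of the unrestricted premium.
\end{remark}

\begin{remark}[Only kinks are charged]
The limit is unchanged if a function $f_0\in C^2(\R^d)$ is added to $f$. Indeed, Jackson's theorem approximates $f_0$ uniformly on $\Y$ within $o(n^{-2})$ by polynomials of degree $n$. Lemma~\ref{lem:window}(i) then gives $\int f_0\dd(Q-P)=o(n_\rho^{-2})$ uniformly on $\U_\infty(\rho)$.
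\end{remark}

\subsection{Collapse of the Worst-Case Law}

The next result holds at every radius and needs no assumption on $P$. Write $\osc f:=\max_\Y f-\min_\Y f$ and $\vartheta:=\min_i\max_\Y(f-\ell_i)>0$.

\begin{theorem}[Collapse]\label{thm:collapse}
Assume \textup{(A1)--(A2)}. Let $P$ be any law on $\Y$, let $\rho>0$, and let $Q_\rho$ be a worst-case law.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Q_\rho$ is supported in the zero set of a nonzero real-analytic function on $\R^d$, so it is singular with respect to Lebesgue measure. Either it is the only worst-case law, or it is supported in the finite set $\arg\max_\Y f$.
\item If $d=1$, then
\[
 \#\supp Q_\rho\le k+2+\frac{60R^2}{\eps}+\frac12\log_+\frac{R^2\osc f}{\vartheta\rho}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Number and location of the atoms]\label{thm:atoms}
Assume \textup{(A1)--(A3)} and $d=1$. As $\rho\downarrow0$,
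\[
 \#\supp Q_\rho\sim\frac12\,\frac{\log(1/\rho)}{\log\log(1/\rho)},
\]
and the uniform measure on $\supp Q_\rho$ converges weakly to the arcsine law $\mathrm dy/(\pi\sqrt{R^2-y^2})$.
\end{theorem}

\begin{proof}[Proof sketch]
The optimality condition produces an analytic majorant of $f$ that touches $f$ on $\supp Q_\rho$. It cannot coincide with an affine piece. In one dimension each interior atom accounts for two zeros of its second derivative, up to a bounded deficit, and there are at most $(1+o(1))n_\rho$ such zeros. Conversely, every law in the ball has mass between consecutive Gauss nodes of $P$ of order $(\frac12-o(1))n_\rho$. See Appendices~\ref{app:collapse} and~\ref{app:atoms}.
\end{proof}

\begin{remark}[Interpretation]
Near a kink at $b$, Theorem~\ref{thm:atoms} gives an average spacing of $h=2\pi\sqrt{R^2-b^2}/n_\rho$. The contribution of that kink in Theorem~\ref{thm:premium} is $a(b)p(b)h^2/24$, which is the midpoint-rule error at this spacing.
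\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Contextual Newsvendor}

For $w\in[-R,R]^d$ and positive costs, let
\[
 f(w,y)=\sum_{j=1}^d c_{u,j}(y_j-w_j)_++c_{o,j}(w_j-y_j)_+.
\]
Put $J_0(w)=\E_P[f(w,Y)]$ and $J_\rho(w)=\sup_{Q\in\U_\kappa(\rho)}\E_Q[f(w,Y)]$. Let $w^0$ minimize $J_0$, let $w^\rho$ minimize $J_\rho$, and let $p_j$ be the $j$th marginal density of $P$. Demands may be dependent.

\begin{corollary}[Robust value and decision]\label{cor:newsvendor}
Under \textup{(A1)} and \textup{(A3)}, as $\rho\downarrow0$,
\[
 J_\rho(w^\rho)-J_0(w^0)\sim\frac{c_\kappa}{n_\rho^2}\sum_{j=1}^d(c_{u,j}+c_{o,j})\bigl(R^2-(w^0_j)^2\bigr)p_j(w^0_j),
 \qquad
 \|w^\rho-w^0\|=o(1/n_\rho).
\]
\end{corollary}

Thus reoptimizing the order recovers none of the premium to leading order.

\subsection{Expressive Generators}

\begin{corollary}[Collapse of maximizing generators]\label{cor:generator}
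Assume \textup{(A1)--(A2)}, let $\rho>0$, and let $\{Q_\psi:\psi\in\Psi\}$ be weakly dense among laws on $\Y$. Then the inner GDRO value $\sup\{\E_{Q_\psi}[f]:S_\eps(Q_\psi,P)\le\rho\}$ equals $\E_P[f]+\Delta_\infty(\rho;f)$. Every weak limit point of a feasible maximizing sequence is singular. If every $Q_\psi$ has a density, the supremum is not attained.
\end{corollary}

Theorem~\ref{thm:collapse} also applies when $P$ is the empirical law of $M$ nominal samples. In one dimension, the number of worst-case scenarios then stays bounded as $M\to\infty$ at fixed $\rho$ and $\eps$.

\section{Conclusion}

Against a convex piecewise affine loss, the debiased Sinkhorn adversary concentrates on a null set, and its gain at small radii is a quadrature error determined by the nominal density on the kinks. Requiring it to reuse the nominal generator with a bounded latent reweighting changes only the constant.

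The premium formula and the exact atom count are limits at fixed $\eps$, and $n_\rho$ grows slowly. They are not numerical predictions for the regime $\rho\gg\eps$ in the experiments of \citet{zhang2026}. Theorem~\ref{thm:collapse} does apply there. We have not determined the joint limit in $\rho$ and $\eps$, or the constant for domains other than a ball.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Normalization.}
Rescaling $y$ by $1/R$ replaces $(\eps,\rho)$ by $(\eps/R^2,\rho/R^2)$. It preserves $\K_P(f)$ and changes $n_\rho$ by a factor $1+o(1)$. We therefore take $R=1$ and put $\tau:=2/\eps$. Constants $c,C>0$ never depend on $\rho$, on $Q$, or on the degree $n$. Let $L_f:=\max_i\|\nabla\ell_i\|$.

\paragraph{Basic facts.}
We use the following results of \citet[Theorem~1, Propositions~1, 2 and~4, and equation~(8)]{feydy2019}.
\begin{enumerate}[label=(F\arabic*)]
\item $S_\eps(\cdot,P)$ is nonnegative, weakly continuous and strictly convex.
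\item $\OT(Q,P)$ is the maximum, over continuous $u,v$, of
\[
 \int u\dd Q+\int v\dd P-\eps\Bigl(\iint e^{(u(x)+v(y)-\|x-y\|^2)/\eps}\,Q(\mathrm dx)P(\mathrm dy)-1\Bigr).
\]
There are maximizers $(u_{Q,P},u_{P,Q})$ satisfying
$e^{-u_{Q,P}(y)/\eps}=\int e^{(u_{P,Q}(x)-\|x-y\|^2)/\eps}P(\mathrm dx)$
for all $y$, and the same identity with $P,Q$ exchanged. For $\OT(Q,Q)$ both can be taken equal to one function $u_Q$, and $\OT(Q,Q)=2\int u_Q\dd Q$.
\item The first variation of $S_\eps(\cdot,P)$ at $Q$ is $u_{Q,P}-u_Q$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

\textbf{A kernel norm.}
For signed measures on $\Y$ put $\langle\sigma,\sigma'\rangle_\tau=\iint e^{\tau\langle x,y\rangle}\dd\sigma\dd\sigma'$. Expanding the exponential gives
\begin{equation}\label{eq:fock}
 \|\sigma\|_\tau^2=\sum_{j\ge0}\frac{\tau^j}{j!}\Bigl\|\int y^{\otimes j}\dd\sigma\Bigr\|^2.
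\end{equation}
Hence $\|\sigma\|_\tau\le e^{\tau/2}|\sigma|(\Y)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:eval}
 \Bigl|\int e^{\tau\langle z,y\rangle}\sigma(\mathrm dy)\Bigr|\le e^{\tau\|z\|^2/2}\|\sigma\|_\tau\qquad(z\in\mathbb C^d).
\end{equation}
Let $g_Q(y)=\exp\{(u_Q(y)-\|y\|^2)/\eps\}$, so that $g=g_P$. By (F2),
\begin{equation}\label{eq:self}
 \frac1{g_Q(y)}=\int e^{\tau\langle x,y\rangle}g_Q(x)\,Q(\mathrm dx).
\end{equation}
Thus $\|g_QQ\|_\tau=1$. It also follows that $(\int g_Q\dd Q)^2\in[e^{-\tau},e^\tau]$, and then that $e^{-3\tau/2}\le g_Q\le e^{3\tau/2}$ on $\Y$.

\medskip\noindent\textbf{Comparison with the divergence.}
Put $\delta=\|g(Q-P)\|_\tau$. We claim that
\begin{equation}\label{eq:compare}
 \delta^2\le C\,S_\eps(Q,P),\qquad\text{and}\qquad S_\eps(Q,P)\le C\delta^2\quad\text{if }\delta\le c.
\end{equation}
Using $(u_Q,u_P)$ in (F2) gives
\[
 S_\eps(Q,P)\ge\eps\bigl(1-\langle g_QQ,gP\rangle_\tau\bigr)=\tfrac\eps2\|g_QQ-gP\|_\tau^2.
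\]
By \eqref{eq:eval}, \eqref{eq:self} and the bounds on $g_Q$ and $g$, we have $\sup_\Y|g_Q-g|\le C\|g_QQ-gP\|_\tau$. Since $\delta\le\|g_QQ-gP\|_\tau+e^{\tau/2}\sup_\Y|g_Q-g|$, the first inequality follows.

For the second, let $\mathsf k(x,y)=g(x)g(y)e^{\tau\langle x,y\rangle}\ge e^{-4\tau}$ and $h(y)=\int\mathsf k(x,y)\,(Q-P)(\mathrm dx)$. We have $\int\mathsf k(x,y)P(\mathrm dy)=1$ for all $x$, so $\int h\dd P=0$. Also $|h|\le e^{2\tau}\delta$ by \eqref{eq:eval}. For small $\delta$, therefore,
\[
 \pi=(\mathsf k(x,y)-h(y))\,Q(\mathrm dx)P(\mathrm dy)
\]
is a coupling of $Q$ and $P$. As $\eps\log\mathsf k=u_P(x)+u_P(y)-\|x-y\|^2$, its regularized cost is
\[
 \int u_P\dd(Q+P)+\eps\int\log\Bigl(1-\frac h{\mathsf k}\Bigr)\dd\pi
 \le\int u_P\dd(Q+P)+\eps\iint\frac{h^2}{\mathsf k}\dd Q\dd P.
\]
Here we used $\log(1-t)\le-t$ and $\int h\dd P=0$. Finally, $\iint\mathsf k\dd Q\dd Q=1+\delta^2$, so using $(u_P,u_P)$ in (F2) gives $\OT(Q,Q)\ge2\int u_P\dd Q-\eps\delta^2$. These two bounds prove \eqref{eq:compare}.

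\medskip\noindent\textbf{Part (i).}
Let $n=\lfloor(1-\eta)n_\rho\rfloor$ and $E(z)=\int e^{\tau\langle z,y\rangle}g(y)\,(Q-P)(\mathrm dy)$. By \eqref{eq:self}, for a multi-index $\alpha$,
\[
 \int y^\alpha\dd(Q-P)=\tau^{-|\alpha|}\int\partial^\alpha E(x)\,g(x)\,P(\mathrm dx).
\]
Apply Cauchy's estimate on the polydisc of radius $\sqrt n$ about $x\in\Y$. By \eqref{eq:eval}, for $|\alpha|\le n$,
\[
 |\partial^\alpha E(x)|\le\alpha!\,n^{-|\alpha|/2}e^{\tau(1+dn)}\delta\le C^nn^{n/2}\sqrt\rho.
\]
Let $|q|_*$ be the sum of the absolute values of the monomial coefficients of $q$. The density $p$ is bounded below on some cube. Expanding $q$ in products of the Legendre polynomials of that cube gives
\begin{equation}\label{eq:coeff}
 |q|_*\le C^{n}\int|q|\dd P\qquad(\deg q\le n,\ n\ge1).
\end{equation}
Thus $|\int q\dd(Q-P)|\le C^nn^{n/2}\sqrt\rho\int|q|\dd P$. Part (i) follows because $n^n\le\rho^{-(1-\eta)}$ and $C^n=\rho^{-o(1)}$.

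\medskip\noindent\textbf{Part (ii).}
Since $\Xi(\Y)=0$ and $\Xi\ge-gP$, we have $|\Xi|(\Y)\le2\int g\dd P$. By \eqref{eq:fock} and Stirling's formula, for small $\rho$,
\[
 \|\Xi\|_\tau^2\le C\sum_{j>(1+\eta)n_\rho}\frac{\tau^j}{j!}\le\rho^{1+\eta/2}.
\]
By \eqref{eq:self}, $|\xi|=|\langle\Xi,gP\rangle_\tau|\le\|\Xi\|_\tau$. The law $Q=(P+g^{-1}\Xi)/(1+\xi)$ satisfies $g(Q-P)=(\Xi-\xi gP)/(1+\xi)$. Hence \eqref{eq:compare} gives $S_\eps(Q,P)\le C\rho^{1+\eta/2}\le\rho$. \qed

\subsection{Polynomial Approximation of Kinks}\label{app:approx}

Define $\Gamma(e)=e_++(\kappa-1)e_-$, with $\infty\cdot0=0$. This function is subadditive and positively homogeneous, and $\Gamma(e)=e$ for $e\ge0$. Under (A3), for continuous $e$ and $Q\in\U_\kappa(\rho)$,
\begin{equation}\label{eq:gauge}
 -\int e\dd(Q-P)\le\int\Gamma(e)\dd P.
\end{equation}
For $\kappa=\infty$, a finite right side forces $e\ge0$ on all of $\Y$, because $P$ has full support.

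On the circle $\mathbb T=\R/2\pi\mathbb Z$, let
\[
 \beta(\theta)=\frac\pi{12}-\frac{(\theta-\pi)^2}{4\pi}\qquad(0\le\theta\le2\pi).
\]
It is even, has mean zero, and satisfies $\beta''=\delta_0-\frac1{2\pi}$. For $\kappa<\infty$ let $s$ be the periodic extension of $\kappa\mathbf 1\{|\theta-\pi|\le\pi/\kappa\}$. Put
\[
 \sigma_N=(s(N\theta)-1)\dd\theta\quad(\kappa<\infty),
 \qquad
 \sigma_N=\frac{2\pi}N\sum_{j=0}^{N-1}\delta_{(2j+1)\pi/N}-\mathrm d\theta\quad(\kappa=\infty).
\]
This measure has period $2\pi/N$ and total mass zero, so it annihilates trigonometric polynomials of degree less than $N$.

The function $\Phi=\beta*\sigma_1$ is continuous, has mean zero, and satisfies $\Phi''=\sigma_1$. Moreover
\[
 \Phi(0)=\int\beta\dd\sigma_1=2\pi\Bigl(\frac\pi{12}-\frac{\pi}{12\kappa^2}\Bigr)=c_\kappa.
\]
If $F$ is continuous on $\mathbb T$ and $F''$ is a finite measure, two integrations by parts give
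\begin{equation}\label{eq:EM}
 N^2\int F\dd\sigma_N=\int\Phi(N\theta)\,F''(\mathrm d\theta).
\end{equation}
By the Riemann--Lebesgue lemma, the absolutely continuous part of a fixed $F''$ contributes $o(1)$ as $N\to\infty$.

The extremal value in the next lemma is classical \citep{babenko1982,carneiro2008}. We give a proof because we also need the error to concentrate at the kink.

\begin{lemma}[Periodic kink]\label{lem:periodic}
For even $N$ there is an even trigonometric polynomial $t_N$ of degree less than $N$ such that the measure $N^2\,\Gamma(t_N-\beta)\dd\theta$ has mass $c_\kappa$. As $N\to\infty$, this measure converges weakly to $c_\kappa\delta_0$.
\end{lemma}

\begin{proof}
For $\theta\in[0,\pi]$ put $x=1+\cos\theta$. Then $(\pi-\theta)^2=4\arcsin^2\sqrt{x/2}$, a power series in $x$ whose nonconstant coefficients are all positive. Hence every derivative of $-\beta$ with respect to $x$ is positive on $[0,2)$.

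Let $t_N$ be the polynomial in $x$ of degree less than $N$ that interpolates $\beta$ at the $N$ points
\[
 \theta=\frac{(2j+1)\pi\pm\pi/\kappa}{N},\qquad 0\le j<N/2.
\]
These lie in $(0,\pi)$. For $\kappa=\infty$ they are double nodes, and we use Hermite interpolation. By the interpolation remainder formula, $e_N:=t_N-\beta$ has the sign of $\prod_i(x-x_i)$, where the $x_i$ are the nodes. So for finite $\kappa$ we have $e_N\le0$ where $s(N\theta)=\kappa$, and $e_N\ge0$ elsewhere. For $\kappa=\infty$ we have $e_N\ge0$, with equality at the atoms of $\sigma_N$. In both cases \eqref{eq:EM} gives
\[
 \int\Gamma(e_N)\dd\theta=-\int e_N\dd\sigma_N=\int\beta\dd\sigma_N=\frac{c_\kappa}{N^2}.
\]
Let $\chi=(1+\cos\theta)/2$. The polynomial $\chi t_N$ has degree at most $N$, and $(\chi\beta)''$ is $\delta_0$ plus a bounded function. Therefore
\[
 \int\chi\,\Gamma(e_N)\dd\theta\ge-\int\chi e_N\dd\sigma_{N+1}=\int\chi\beta\dd\sigma_{N+1}=\frac{c_\kappa+o(1)}{N^2}.
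\]
Thus $N^2\int(1-\chi)\Gamma(e_N)\dd\theta\to0$. Since $1-\chi$ vanishes only at $0$, the claim follows.
\end{proof}

\begin{lemma}[One kink]\label{lem:ridge}
Let $H=\{\langle\nu,y\rangle=b\}$ with $\|\nu\|=1$ and $|b|<1$. There are polynomials $r_n$ of degree at most $n$ such that, for every continuous $\varphi\ge0$ on $\Y$,
\[
 \limsup_{n\to\infty}n^2\int_\Y\varphi\,\Gamma\bigl(r_n(\langle\nu,y\rangle)-(\langle\nu,y\rangle-b)_+\bigr)\dd y
 \le c_\kappa(1-b^2)\int_{H\cap\Y}\varphi\dd\vol.
\]
\end{lemma}

\begin{proof}
Write $b=\cos\theta_0$ with $0<\theta_0<\pi$, and let $F(\theta)=(\cos\theta-b)_+$. Then
\[
 F''=\sin\theta_0\,(\delta_{\theta_0}+\delta_{-\theta_0})+F_2,\qquad F_2=-\cos\theta\,\mathbf 1\{|\theta|<\theta_0\},
\]
and $F=\bar F+\beta*F''$, where $\bar F$ is the mean of $F$. Since $F_2$ is bounded, even and piecewise continuous, there are even trigonometric polynomials $v_n\le F_2$ of degree at most $n$ with $\|F_2-v_n\|_1\to0$.

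Let $N\in\{n-1,n\}$ be even. Let $t_N^\infty\ge\beta$ be the polynomial of Lemma~\ref{lem:periodic} for $\kappa=\infty$. Define $r_n$ by
\[
 r_n(\cos\theta)=\bar F+\sin\theta_0\,[t_N(\theta-\theta_0)+t_N(\theta+\theta_0)]+\beta*v_n+t_N^\infty*(F_2-v_n).
\]
The right side is an even trigonometric polynomial of degree at most $n$, so this is legitimate. The error is
\[
 r_n(\cos\theta)-F(\theta)=\sin\theta_0\,[e_N(\theta-\theta_0)+e_N(\theta+\theta_0)]+(t_N^\infty-\beta)*(F_2-v_n).
\]
Its last term is nonnegative and has integral $o(n^{-2})$.

Let $\bar\varphi(t)$ be the integral of $\varphi$ over $\Y\cap\{\langle\nu,y\rangle=t\}$, which is continuous on $[-1,1]$. The integral in the statement equals $\int_0^\pi\bar\varphi(\cos\theta)\,\Gamma(r_n(\cos\theta)-F(\theta))\sin\theta\dd\theta$. By subadditivity and Lemma~\ref{lem:periodic}, the upper limit of $n^2$ times this is at most $c_\kappa\sin^2\theta_0\,\bar\varphi(b)$.
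\end{proof}

\begin{lemma}[Several kinks, without the sharp constant]\label{lem:crude}
There are polynomials $\bar q_n\ge f$ on $\Y$ of degree at most $n$ such that, for every continuous $\varphi\ge0$,
\[
 \limsup_{n\to\infty}n^2\int_\Y\varphi\,(\bar q_n-f)\dd y\le C\sum_{H\in\mathcal H}\int_{H\cap\Y}\varphi\dd\vol,
\]
where $C$ depends only on $d$ and $L_f$.
\end{lemma}

\begin{proof}
Extend $f$ to $\R^d$ as $\max_i\ell_i$. Let $Z$ have an even Schwartz density whose Fourier transform is supported in the unit ball. Put $\Omega=n/3$ and $f_n(y)=\E f(y+Z/\Omega)$. By Jensen's inequality, $f_n\ge f$.

Bernstein's $L^1$ inequality for the density of $Z/\Omega$ gives $|\partial_v^{n+1}f_n|\le L_f\Omega^n$ for every unit vector $v$. So the Taylor polynomial of $f_n$ of degree $n$ at the origin has error at most $L_f\Omega^n/n!\le L_f(e/3)^n$ on $\Y$. Let $\bar q_n$ be this polynomial plus $L_f(e/3)^n$.

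The second difference $f(y+z)+f(y-z)-2f(y)$ is at most $2L_f\|z\|$. It vanishes unless $y$ is within $\|z\|$ of some $H\in\mathcal H$. By the symmetry of $Z$,
\[
 \int_\Y\varphi\,(f_n-f)\dd y\le L_f\sum_H\E\Bigl[\frac{\|Z\|}\Omega\int_\Y\varphi(y)\,\mathbf 1\Bigl\{\operatorname{dist}(y,H)\le\frac{\|Z\|}\Omega\Bigr\}\dd y\Bigr].
\]
By dominated convergence, $\Omega^2$ times the right side tends to $2L_f\,\E\|Z\|^2\sum_H\int_{H\cap\Y}\varphi\dd\vol$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:premium}: Upper Bound}\label{app:upper}

Let $\mathsf E_n=\inf_{\deg q\le n}\int\Gamma(q-f)\dd P$. We first show that
\begin{equation}\label{eq:En}
 \limsup_{n\to\infty}n^2\mathsf E_n\le c_\kappa\K_P(f).
\end{equation}

\noindent\textbf{Localization.}
Fix $\eta>0$. Cover $[-1,1]^d$ by finitely many open balls $U_j$ of radius at most $\eta$. Choose them so that each is either \emph{good}, meaning that it meets at most one member of $\mathcal H$, or \emph{bad} and centered at a point of $\mathcal E$. Let $(\chi_j)$ be a continuous partition of unity on the cube, with $\chi_j$ compactly supported in $U_j$.

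Let $\chi_{j,m}$ be the tensor Bernstein polynomial of $\chi_j$ with degree $m=\lfloor\sqrt n\rfloor$ in each variable. These polynomials are nonnegative on the cube, sum to one, and converge uniformly to $\chi_j$. By Hoeffding's inequality, $\chi_{j,m}\le Ce^{-cm}$ on $\Y\setminus U_j$.

For a good ball, let $f_j$ be the function of the form \eqref{eq:local}, possibly affine, that equals $f$ on $U_j$. Let $q_j$ be its approximant of degree $n-dm$, obtained by applying Lemma~\ref{lem:ridge} to the kink and keeping the affine part. For a bad ball, let $f_j=f$ and $q_j=\bar q_{n-dm}$.

\medskip\noindent\textbf{Gluing.}
Put
\[
 \epsilon_n=\sup_\Y\Bigl|\sum_j\chi_{j,m}(f_j-f)\Bigr|=O(e^{-c\sqrt n}),
 \qquad q=\sum_j\chi_{j,m}q_j+\epsilon_n.
\]
Then $\deg q\le n$, and $q-f$ equals $\sum_j\chi_{j,m}(q_j-f_j)$ plus a function with values in $[0,2\epsilon_n]$. Hence
\[
 \Gamma(q-f)\le\sum_j\chi_{j,m}\,\Gamma(q_j-f_j)+2\epsilon_n.
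\]
Each $n^2\int_\Y\Gamma(q_j-f_j)\dd y$ is bounded, so we may replace $\chi_{j,m}$ by $\chi_j$ in the limit. Lemmas~\ref{lem:ridge} and~\ref{lem:crude} with $\varphi=\chi_jp$ give
\[
 \limsup_n n^2\mathsf E_n\le c_\kappa\K_P(f)+C\sum_H\vol\{y\in H\cap\Y:\operatorname{dist}(y,\mathcal E)\le\eta\},
\]
with $C$ independent of $\eta$. The closed set $\mathcal E$ has zero $(d-1)$-dimensional volume. Letting $\eta\downarrow0$ proves \eqref{eq:En}.

\medskip\noindent\textbf{Conclusion.}
Fix $\eta\in(0,1)$ and let $n=\lfloor(1-\eta)n_\rho\rfloor$. Choose $q$ of degree at most $n$ with $\int\Gamma(q-f)\dd P\le\mathsf E_n+n^{-3}$. Since $\Gamma(e)\ge\min\{1,\kappa-1\}|e|$, the integral $\int|q|\dd P$ stays bounded. For $Q\in\U_\kappa(\rho)$, \eqref{eq:gauge} and Lemma~\ref{lem:window}(i) give
\[
 \int f\dd(Q-P)=-\int(q-f)\dd(Q-P)+\int q\dd(Q-P)\le\mathsf E_n+n^{-3}+C\rho^{\eta/3}.
\]
Multiply by $n_\rho^2$, let $\rho\downarrow0$, and then let $\eta\downarrow0$. \qed

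\subsection{Proof of Theorem~\ref{thm:premium}: Lower Bound}\label{app:lower}

We allow a vanishing translation of the loss, which Corollary~\ref{cor:newsvendor} needs. Taking $v_\rho=0$ completes the proof of the theorem.

\begin{proposition}\label{prop:lower}
Assume \textup{(A1)--(A3)}, extend $f$ continuously to $\R^d$ in any way, and let $v_\rho\to0$ in $\R^d$. Then
\[
 \liminf_{\rho\downarrow0}n_\rho^2\,\Delta_\kappa\bigl(\rho;f(\cdot-v_\rho)\bigr)\ge c_\kappa\K_P(f).
\]
\end{proposition}

\begin{proof}
The premium increases with $\kappa$ and $c_\kappa\to c_\infty$, so we may assume $\kappa<\infty$. Fix $\eta\in(0,1/4)$ such that $r:=1-\eta>\max_H|b_H|$. The function $gp$ is bounded below on the ball of radius $r$.

\medskip\noindent\textbf{Ellipses.}
Write $b_H=r\cos\theta_H$ with $0<\theta_H<\pi$. Let $B_H$ be the open unit ball of $\nu_H^\perp$; for $d=1$ it is a single point of mass one. Define
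\[
 Y_H(\theta,u)=r(\nu_H\cos\theta+u\sin\theta),\qquad(\theta,u)\in\mathbb T\times B_H.
\]
Each of $(0,\pi)\times B_H$ and $(-\pi,0)\times B_H$ is mapped bijectively onto the open ball of radius $r$, with Jacobian $r^d|\sin\theta|^d$. A polynomial of degree $n$ in $y$ becomes a trigonometric polynomial of degree at most $n$ in $\theta$.

Choose compact sets $K_H\subset B_H$ such that $\Sigma_H:=Y_H(\theta_H,K_H)$ avoids $\mathcal E$. For an integer $m$, put
\begin{align*}
 \gamma_H(u)&=(1-4\eta)\,(gp)(Y_H(\theta_H,u))\,r^d\sin^d\theta_H\,\mathbf 1_{K_H}(u),\\
 T_H(\theta)&=\frac{\sin^{2d}\theta}{\sin^{2d}\theta_H}\Bigl(\frac{1+\cos(\theta-\theta_H)}2\Bigr)^m,\\
 \Lambda&=\sum_H(Y_H)_\#\bigl(\gamma_H(u)T_H(\theta)\dd\theta\dd u\bigr).
\end{align*}
Choose $\theta_1>0$, independent of $m$, so small that the intervals $I_H=[\theta_H-\theta_1,\theta_H+\theta_1]$ lie in $(0,\pi)$ and the following hold.
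\begin{itemize}[itemsep=1pt]
\item The sets $Y_H(I_H,K_H)$ are pairwise disjoint, and each meets no member of $\mathcal H$ other than its own $H$.
\item On $I_H\times K_H$ we have $\gamma_H(u)\sin^d\theta/(r^d\sin^{2d}\theta_H)\le(1-3\eta)(gp)(Y_H(\theta,u))$.
\end{itemize}
Both are possible by compactness and continuity. The part of $\Lambda$ coming from the sets $I_H\times K_H$ then has density at most $(1-3\eta)gp$. Outside $I_H$, the ratio $T_H(\theta)/|\sin\theta|^d$ tends to zero uniformly as $m\to\infty$. So for all large $m$,
\begin{equation}\label{eq:dom}
 \Lambda\le(1-2\eta)\,gP.
\end{equation}

\noindent\textbf{A feasible law.}
Fix such an $m$, let $N=\lceil(1+\eta)n_\rho\rceil+m+2d+1$, and define
\[
 \Xi_N=\sum_H(Y_H)_\#\Bigl(\gamma_H(u)T_H(\theta)\bigl[s(N(\theta-\theta_H))-1\bigr]\dd\theta\dd u\Bigr).
\]
Then $-\Lambda\le\Xi_N\le(\kappa-1)\Lambda$. Since $T_H$ has degree $m+2d$, the measure $\Xi_N$ annihilates polynomials of degree at most $(1+\eta)n_\rho$. So does its translate $\Xi$ by $v_\rho$.

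For small $\rho$, the measure $\Xi$ is supported in $\Y$. By \eqref{eq:dom} and uniform continuity,
\[
 -(1-\eta)gP\le\Xi\le(\kappa-1)(1-\eta)gP.
\]
Lemma~\ref{lem:window}(ii) shows that $Q=(P+g^{-1}\Xi)/(1+\xi)$ lies in $\U_\infty(\rho)$, with $|\xi|\le\sqrt\rho$. Also $Q\le\kappa P$ for small $\rho$, because $1+(\kappa-1)(1-\eta)<\kappa$. The gain of this law is
\begin{equation}\label{eq:gain}
 \int f(y-v_\rho)\,(Q-P)(\mathrm dy)=\int\frac{f(y)}{g(y+v_\rho)}\,\Xi_N(\mathrm dy)+O(\sqrt\rho).
\end{equation}

\noindent\textbf{Evaluation of the gain.}
For $u\in K_H$ let
\[
 F_{u,v}(\theta)=T_H(\theta)\,\frac{f(Y_H(\theta,u))}{g(Y_H(\theta,u)+v)}.
\]
The function $f(Y_H(\cdot,u))$ is a maximum of $k$ trigonometric polynomials of degree at most one. It has at most $k^2$ kinks, each with derivative jump at most $2L_f$. Thus $F_{u,v}''$ is a sum of at most $k^2$ atoms and a bounded function, with bounds uniform in $u$. Since $g$ is smooth, $F_{u,v}''-F_{u,0}''$ has total variation $O(\|v\|)$, uniformly in $u$.

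The only possible atom of $F_{u,0}''$ in $I_H$ is at $\theta_H$. By \eqref{eq:local}, its mass is $(a/g)(Y_H(\theta_H,u))\,r\sin\theta_H$. The other atoms have total mass at most $C\sup_{\theta\notin I_H}T_H(\theta)$, with $C$ independent of $m$.

Apply \eqref{eq:EM} in the variable $\theta-\theta_H$, and use dominated convergence in $u$ for the absolutely continuous parts. We obtain
\begin{align*}
 \liminf_{\rho\downarrow0}N^2\int\frac{f(y)}{g(y+v_\rho)}\,\Xi_N(\mathrm dy)
 &\ge c_\kappa\sum_H\int\gamma_H(u)\,\frac ag\bigl(Y_H(\theta_H,u)\bigr)\,r\sin\theta_H\dd u-\epsilon_m\\
 &=(1-4\eta)\,c_\kappa\sum_H(r^2-b_H^2)\int_{\Sigma_H}a\,p\dd\vol-\epsilon_m,
\end{align*}
where $\epsilon_m\to0$ as $m\to\infty$. The last step uses $\mathrm d\vol=(r\sin\theta_H)^{d-1}\dd u$ on $\Sigma_H$.

Now combine this with \eqref{eq:gain} and $N\sim(1+\eta)n_\rho$. Let $m\to\infty$, then let each $\Sigma_H$ exhaust the part of $H\setminus\mathcal E$ in the open ball of radius $r$, and finally let $\eta\downarrow0$.
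\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

\textbf{Optimality condition.}
The problem is convex by (F1), and $P$ is strictly feasible. So there is a multiplier $\mu\ge0$ such that every worst-case law $Q$ maximizes $\int f\dd Q-\mu S_\eps(Q,P)$ over all laws on $\Y$, with $\mu(S_\eps(Q,P)-\rho)=0$.

Suppose that $\mu=0$. Then $Q$ is supported in $\arg\max_\Y f$. A constant piece cannot attain this maximum, since $f$ is not constant. Every other piece has exactly one maximizer on the ball. So the set has at most $k$ points, and both claims hold.

Suppose from now on that $\mu>0$. Strict convexity makes $Q=Q_\rho$ unique. Comparing with $P$ gives
\begin{equation}\label{eq:mu}
 \mu\rho\le\osc f.
\end{equation}
Differentiate along $Q+t(\delta_y-Q)$ and use (F3). For a constant $c_0$, the function $U=c_0+\mu(u_{Q,P}-u_Q)$ satisfies
\begin{equation}\label{eq:kkt}
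 U\ge f\ \text{ on }\Y,\qquad U=f\ \text{ on }\supp Q.
\end{equation}
By (F2), $U=c_0+\mu\eps\log(A/B)$, where
\[
 A(y)=\int e^{\tau\langle x,y\rangle}\alpha_A(\mathrm dx),\qquad B(y)=\int e^{\tau\langle x,y\rangle}\alpha_B(\mathrm dx)
\]
for nonzero finite positive measures $\alpha_A,\alpha_B$ on $\Y$. Hence $U$ is real-analytic on $\R^d$.

\medskip\noindent\textbf{Part (i).}
By \eqref{eq:kkt}, the function $\prod_i(U-\ell_i)$ vanishes on $\supp Q$. No factor vanishes identically, because $U\equiv\ell_i$ would imply $\ell_i\ge f$ on $\Y$. So the product is a nonzero real-analytic function, and its zero set is Lebesgue-null.

\medskip\noindent\textbf{Part (ii).}
Let $d=1$. The support is finite by part (i). We may assume that it contains an interior point, since otherwise it has at most two points. At an interior support point where $f=\ell_i$, the function $U-\ell_i$ attains its minimum $0$, so it has a zero of order at least two. In particular $U'=\ell_i'$ there, and only one piece is active.

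If $N_i$ interior support points lie in the interval where $\ell_i$ is the strict maximum, Rolle's theorem gives at least $2N_i-2$ zeros of $U''$ in that interval, counted with multiplicity. Let $Z$ be the number of zeros of $U''$ in $[-1,1]$, with multiplicity. Then
\begin{equation}\label{eq:rolle}
 \#\supp Q\le k+2+Z/2.
\end{equation}

Take an interior support point with active piece $\ell_i$. The function $U-\ell_i$ has a double zero there and is at least $\vartheta$ somewhere in $[-1,1]$. By Taylor's formula, $|U''(y_0)|\ge\vartheta/2$ for some $y_0\in[-1,1]$.

The second derivatives of $\log A$ and $\log B$ are $\tau^2$ times variances under tilted measures. As $\eps\tau^2=2\tau$, this gives $U''=2\mu\tau\,W/(A^2B^2)$, where
\[
 W(y)=\frac12\int\bigl[(x_1-x_2)^2-(x_3-x_4)^2\bigr]e^{\tau y(x_1+x_2+x_3+x_4)}\dd(\alpha_A\otimes\alpha_A\otimes\alpha_B\otimes\alpha_B).
\]
For $y\in[-1,1]$ and $j\ge0$, it follows that
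\[
 |W^{(j)}(y)|\le2(4\tau)^je^{8\tau}A(y_0)^2B(y_0)^2.
\]
Since $W$ has $Z$ zeros in $[-1,1]$, the interpolation remainder formula gives $|W(y_0)|\le2^Z\max_{[-1,1]}|W^{(Z)}|/Z!$. Therefore
\[
 \frac{\vartheta}{4\mu\tau}\le2e^{8\tau}\,\frac{(8\tau)^Z}{Z!}.
\]
Use $Z!\ge(Z/e)^Z$, $8\tau\le e^{8\tau}$ and \eqref{eq:mu} to obtain
\begin{equation}\label{eq:zeros}
 Z\log\frac{Z}{8e\tau}\le16\tau+\log\frac{\osc f}{\vartheta\rho}.
\end{equation}
Either $Z\le8e^2\tau\le60\tau$, or the left side is at least $Z$. In both cases $Z\le60\tau+\log_+(\osc f/(\vartheta\rho))$. Insert this in \eqref{eq:rolle} and undo the normalization, which replaces $\tau$ by $2R^2/\eps$ and $\rho$ by $\rho/R^2$. \qed

\subsection{Proof of Theorem~\ref{thm:atoms}}\label{app:atoms}

Inequality \eqref{eq:zeros} implies $Z\le(1+o(1))n_\rho$. By \eqref{eq:rolle}, and trivially in the cases set aside before it,
\begin{equation}\label{eq:countupper}
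 \#\supp Q_\rho\le(\tfrac12+o(1))\,n_\rho.
\end{equation}

Fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)n_\rho/2\rfloor$. Let $\pi_m$ be the orthonormal polynomial of degree $m$ for $P$, with zeros $x_1<\dots<x_m$ in $(-1,1)$. We claim that, for small $\rho$, every $Q\in\U_\infty(\rho)$ has mass in every interval $(x_i,x_{i+1})$.

Put $q(y)=\pi_m(y)^2/((y-x_i)(y-x_{i+1}))$. This is $\pi_m$ times a polynomial of degree $m-2$, so $\int q\dd P=0$. By the mean value theorem and \eqref{eq:coeff}, $\sup_\Y|q|\le\sup_\Y|\pi_m'|^2\le C^m$. Lemma~\ref{lem:window}(i) therefore gives
\[
 \Bigl|\int q\dd Q\Bigr|\le C^m\rho^{\eta/3}=o(1),\qquad\int\pi_m^2\dd Q=1+o(1),
\]
uniformly in $i$ and $Q$. On $\Y\setminus(x_i,x_{i+1})$ we have $q\ge\pi_m^2/4$. If $Q$ had no mass in $(x_i,x_{i+1})$, the two estimates would contradict each other. This proves the claim.

The theorem of \citet{erdos1940} states that, for a weight that is positive almost everywhere on $[-1,1]$, the uniform measure on the zeros of $\pi_m$ converges weakly to the arcsine law $\omega$. Letting $\eta\downarrow0$, we conclude that for every open interval $I$,
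\[
 \liminf_{\rho\downarrow0}\frac{\#(I\cap\supp Q_\rho)}{n_\rho}\ge\frac12\,\omega(I).
\]
Taking $I=(-1,1)$ and using \eqref{eq:countupper} gives the count. The same inequality then gives weak convergence by the portmanteau theorem. \qed

\subsection{Proof of Corollaries~\ref{cor:newsvendor} and~\ref{cor:generator}}

\begin{proof}[Proof of Corollary~\ref{cor:newsvendor}]
The marginal densities are continuous and positive on $(-R,R)$. So $w^0$ is the unique vector of critical quantiles, and $|w_j^0|<R$. The Hessian of $J_0$ is continuous near $w^0$, with positive diagonal entries $(c_{u,j}+c_{o,j})p_j(w_j)$ and no others.

The gradient of $f(w^0,\cdot)$ jumps by $c_{u,j}+c_{o,j}$ across $\{y_j=w_j^0\}$ and nowhere else. Hence the sum in the statement is $\K:=\K_P(f(w^0,\cdot))$. By Theorem~\ref{thm:premium},
\[
 J_0(w^\rho)\le J_\rho(w^\rho)\le J_\rho(w^0)=J_0(w^0)+(c_\kappa\K+o(1))\,n_\rho^{-2}.
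\]
In particular $v_\rho:=w^\rho-w^0\to0$. Since $f(w^\rho,y)=f(w^0,y-v_\rho)$, Proposition~\ref{prop:lower} gives
\[
 J_\rho(w^\rho)\ge J_0(w^\rho)+(c_\kappa\K-o(1))\,n_\rho^{-2}.
\]
Together with $J_0(w^\rho)\ge J_0(w^0)$, these bounds prove the value formula and show that $J_0(w^\rho)-J_0(w^0)=o(n_\rho^{-2})$. Local strong convexity of $J_0$ gives $\|v_\rho\|=o(1/n_\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generator}]
For $t\in(0,1)$, convexity shows that $(1-t)Q_\rho+tP$ has divergence at most $(1-t)\rho<\rho$ from $P$. By weak density and (F1), it is a weak limit of feasible laws $Q_\psi$. Letting $t\downarrow0$ shows that the two suprema agree. By (F1) again, every weak limit point of a feasible maximizing sequence is a worst-case law. It is singular by Theorem~\ref{thm:collapse}. In particular, no law with a density attains the supremum.
\end{proof}

\end{document}
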